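# A Short Proof of the Oracle Properties of Fixed and Random Effects Selection by REML

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle theorems for the two-stage adaptive LASSO of Lin, Pang, and Jiang (2013). The model is the Gaussian linear mixed-effects model of fixed dimension. We assume only that the average information matrices have positive definite limits and that the initial variance estimates are $\sqrt n$-consistent. One matrix identity linearizes the scores of both stages, and one lemma then gives consistency, sparsity, and asymptotic normality. No second or third derivative of the likelihood is used. For the random effects, sparsity and normality are proved for estimators near the true value that obey the method's rule of deleting the row and column of a zero variance. We show that both conclusions can fail without this rule.

**Keywords**

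Adaptive LASSO; Error contrasts; Mixed-effects models; Oracle property

## 1. INTRODUCTION

Fitting a linear mixed-effects model requires deciding which covariates affect the mean and which have effects that vary between subjects. Lin, Pang, and Jiang (2013) made these decisions in turn. They penalized the random effects variances in the restricted maximum likelihood (REML) criterion, and then the regression coefficients in a generalized least squares criterion. Their Theorems 1 and 2 assert that each stage is $\sqrt n$-consistent, sparse, and asymptotically normal. Related results were given by Bondell, Krishna, and Ghosh (2010) for joint selection and by Pan and Shang (2018) for profile likelihoods.

There are several established routes to such theorems. Fan and Li (2001) used a Taylor expansion for each of the three properties, with independent observations and dominated third derivatives. The restricted log-likelihood is not a sum of independent subject contributions, and it has an asymptotic theory of its own (Cressie and Lahiri 1993; Jiang 1996). Zou (2006) used epi-convergence of convex criteria, but the restricted log-likelihood is not concave. Yoshida and Yoshida (2022) treated general criteria and boundary points through weak convergence of random fields. They also showed that a Bridge penalty on the diagonal of a covariance matrix need not select consistently.

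The proof given here uses the fact that the covariance matrix is linear in its parameters. After standardization, REML is the likelihood of a single $N(0,I+A)$ vector, where $A$ has small spectral norm. The identity

$$(I+A)^{-1}=I-A+A(I+A)^{-1}A \tag{1}$$

then linearizes the score, with an error controlled uniformly by finitely many quadratic forms. The same identity disposes of the estimated covariance matrix in the second stage. Thus we need no Hessian, domination condition, uniform law of large numbers, or argmax theorem, and we never differentiate the REML correction term. The only outside results used are the error contrast formula for REML and textbook probability.

Several ingredients are borrowed. Error contrasts are due to Patterson and Thompson (1971) and Harville (1974). Ekvall and Bottai (2025) used the same standardization, with a comparison of spectral and Frobenius norms, to study the score at the true value. Our lemma on the penalty condenses the ball argument of Fan and Li (2001) and the stationarity argument of Zou (2006). The supplement containing the proofs and Assumptions 1–4 of Lin, Pang, and Jiang (2013) was not available to us. We therefore state our own assumptions, and our comparison of proofs is with the routes described above.

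Sections 2 and 3 define the two stages. Section 4 states the results, Section 5 gives an example, and Section 6 contains remarks. All proofs are in the Appendix.

## 2. PENALIZED REML FOR RANDOM EFFECTS

### 2.1 Model and Restricted Log-Likelihood

Let

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $b_i\sim N(0,D)$ and $\varepsilon_i\sim N(0,\sigma^2I_{n_i})$ are all independent. The designs $(X_i,Z_i)$ form a nonrandom sequence, and the dimensions $p$ of $\beta$ and $q$ of $b_i$ are fixed. The vector $\theta$ collects the diagonal $d$ of $D$, its off-diagonal entries $\gamma$, and $\sigma^2$. The true values are $\beta_0$ and $\theta_0$, with $\sigma_0^2>0$.

Stack the data as $y$ and $X$, with $N=\sum_i n_i$ rows. The covariance matrix of $y$ has diagonal blocks $Z_iDZ_i^T+\sigma^2I_{n_i}$, so it equals $V(\theta)=\sum_r\theta_r\dot V_r$ for known symmetric matrices $\dot V_r$. The restricted log-likelihood is

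$$\ell^R(\theta)=-\tfrac12\log|V|-\tfrac12\log|X^TV^{-1}X|-\tfrac12\min_\beta\,(y-X\beta)^TV^{-1}(y-X\beta).$$

It is defined on the open set $\Theta$ where $V$ is positive definite. Let $\Theta_+$ be the subset where $D$ is positive semidefinite.

With $V_0=V(\theta_0)$, put

$$e=V_0^{-1/2}(y-X\beta_0),\qquad G=n^{-1/2}V_0^{-1/2}X,\qquad B_r=n^{-1/2}V_0^{-1/2}\dot V_rV_0^{-1/2}.$$

Then $e\sim N(0,I_N)$. The average Fisher information per subject is $\{\tfrac12\operatorname{tr}(B_rB_s)\}_{r,s}$ for $\theta$ and $G^TG$ for $\beta$.

**Assumption A**—As $n\to\infty$, these two matrices converge to positive definite limits $\mathcal I(\theta_0)$ and $\mathcal I(\beta_0)$.

### 2.2 Penalization and Deletion

Given a $\sqrt n$-consistent estimator $\bar d$ of $d$, the first-stage criterion is

$$Q^R(\theta)=\ell^R(\theta)-\lambda_{1n}\sum_{j=1}^q|d_j|/|\bar d_j|,\qquad \lambda_{1n}\ge0.$$

Here and below, a zero denominator constrains the corresponding coordinate to be zero.

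The penalty does not involve $\gamma$. Lin, Pang, and Jiang (2013, sec. 2.2) remove covariances by a separate rule: once a variance vanishes numerically, its row and column of $D$ are deleted, and Newton–Raphson steps continue in the other parameters. Accordingly, we call $\hat\theta\in\Theta$ a *solution* if $Q^R(\hat\theta)$ is finite and

- **(S1)** row and column $j$ of $\hat D$ are zero whenever $\hat d_j=0$;
- **(S2)** the partial derivatives of $Q^R$ vanish at $\hat\theta$ for $\sigma^2$ and for every entry $D_{jl}$ with $\hat d_j\hat d_l\ne0$.

These are the fixed-point equations of their algorithm with deletion threshold zero, because its quadratic surrogate has the same derivative as the penalty at the current iterate.

## 3. PENALIZED LEAST SQUARES FOR FIXED EFFECTS

Let $\hat V=V(\hat\theta)$ and $\bar\beta=(X^T\hat V^{-1}X)^{-1}X^T\hat V^{-1}y$. The second-stage criterion is

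$$Q^f(\beta)=\ell^f(\beta)-\lambda_{2n}\sum_{j=1}^p|\beta_j|/|\bar\beta_j|,\qquad \ell^f(\beta)=-\tfrac12(y-X\beta)^T\hat V^{-1}(y-X\beta),$$

with $\lambda_{2n}\ge0$. When $X$ has full column rank, this is a strictly concave quadratic minus a nonnegative convex penalty. It therefore has exactly one local maximizer $\hat\beta$, which is global.

## 4. THEORETICAL RESULTS

Subscripts 1 and 2 on vectors denote blocks, and letter subscripts denote coordinates. Order the random effects so that exactly the first $q_1$ have nonzero true variance. Let $\theta_1$ consist of $\sigma^2$ and the entries of the leading $q_1\times q_1$ block $D_{11}$. Let $\theta_2=(d_2,\gamma_2)$ consist of the other entries, so that $\theta_{20}=0$. Likewise, split $\beta_0$ into its nonzero part $\beta_{10}$ and $\beta_{20}=0$.

Write $\mathcal I(\theta_{10})$ and $\mathcal I(\beta_{10})$ for the information blocks belonging to $\theta_1$ and $\beta_1$. The vector $b(\theta_{10})$ has entries $\operatorname{sgn}(d_{j0})/|\bar d_j|$ at the diagonal entries of $D_{11}$ and zeros elsewhere. The vector $b(\beta_{10})$ has entries $\operatorname{sgn}(\beta_{j0})/|\bar\beta_j|$. When we say that an estimator is a local maximizer, is a solution, or lies in a set, we mean with probability tending to one.

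Since $\ell^R$ is not concave, the first theorem is local. Let $\|\cdot\|$ denote the Euclidean or spectral norm, and let $\delta_n=\max_r\|B_r\|$. The Appendix shows that $\delta_n\to0$. Fix any $\rho_n\to\infty$ with $\delta_n\rho_n\to0$, and set

$$\mathcal N_n=\{\theta:\sqrt n\,\|\theta-\theta_0\|\le\rho_n\}.$$

Every $\sqrt n$-consistent estimator lies in $\mathcal N_n$. If $\sup_i\|Z_i\|<\infty$, then $\delta_n=O(n^{-1/2})$, and any consistent estimator lies in $\mathcal N_n$ for a suitable $\rho_n$.

**Theorem 1**—Let Assumption A hold, and let $\bar d$ be $\sqrt n$-consistent.

- **1a** If $\lambda_{1n}/\sqrt n\to0$, then $Q^R$ has a $\sqrt n$-consistent local maximizer on $\Theta$, and one on $\Theta_+$. There is also a $\sqrt n$-consistent solution, obtained by alternating local maximization with deletion.
- **1b** Suppose that $\lambda_{1n}\to\infty$, that $\hat\theta$ lies in $\mathcal N_n$, and that $\hat\theta_1-\theta_{10}=O_p(n^{-1/2})$. If $\hat\theta$ is a local maximizer on $\Theta$, then $P(\hat d_2=0)\to1$. If $\hat\theta$ is a solution, then $P(\hat\theta_2=0)\to1$.
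- **1c** Under both conditions on $\lambda_{1n}$, every solution as in 1b satisfies

$$\sqrt n\,\mathcal I(\theta_{10})\Big\{\hat\theta_1-\theta_{10}+\frac{\lambda_{1n}}n\mathcal I(\theta_{10})^{-1}b(\theta_{10})\Big\}\to_dN\{0,\mathcal I(\theta_{10})\}.$$

**Theorem 2**—Let Assumption A hold, and let $\hat V$ be computed from any $\sqrt n$-consistent $\hat\theta$.

- **2a** If $\lambda_{2n}/\sqrt n\to0$, then $\hat\beta-\beta_0=O_p(n^{-1/2})$.
- **2b** If $\lambda_{2n}\to\infty$ and $\hat\beta_1-\beta_{10}=O_p(n^{-1/2})$, then $P(\hat\beta_2=0)\to1$.
- **2c** Under both conditions on $\lambda_{2n}$,

$$\sqrt n\,\mathcal I(\beta_{10})\Big\{\hat\beta_1-\beta_{10}+\frac{\lambda_{2n}}n\mathcal I(\beta_{10})^{-1}b(\beta_{10})\Big\}\to_dN\{0,\mathcal I(\beta_{10})\}.$$

These are the six conclusions of Lin, Pang, and Jiang (2013), under their conditions on the tuning parameters. Their statement of Theorem 1 does not mention the deletion rule. One could therefore read its parts 1b and 1c as claims about local maximizers without deletion. We do not prove that reading, because it is false.

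**Proposition 1**—In the setting of Theorem 1, suppose that $1\le q_1<q$, that the true $D_{11}$ is positive definite, and that $\lambda_{1n}/\sqrt n\to0$. Let $\hat\theta$ be a $\sqrt n$-consistent local maximizer of $Q^R$ on $\Theta$ or on $\Theta_+$.

- **(a)** $P(\hat\theta_2=0,\ \bar d_2\neq0)\to0$.
- **(b)** If the space is $\Theta$ and $\lambda_{1n}\to\infty$, then

$$\sqrt n(\hat\theta_1-\theta_{10})\to_dN\{0,(\mathcal I_{11}-\mathcal I_{1\gamma}\mathcal I_{\gamma\gamma}^{-1}\mathcal I_{\gamma1})^{-1}\},$$

where the subscripts select the blocks of $\mathcal I(\theta_0)$ belonging to $\theta_1$ and $\gamma_2$.

Thus, asymptotically, a local maximizer without deletion has $\hat\theta_2=0$ only when the initial estimator has already removed every spurious effect. On $\Theta$, it attains the oracle variance only when $\mathcal I_{1\gamma}=0$.

## 5. A NUMERICAL EXAMPLE

Take $n_i=3$, true values $D=\operatorname{diag}(1,0)$ and $\sigma^2=1$, and

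$$X_i=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad Z_i=\begin{bmatrix}1&1\\0&1\\0&0\end{bmatrix}.$$

The subjects are identically distributed and $\theta\mapsto V(\theta)$ is injective, so Assumption A holds. Let $(s_{jl})$ be the sample covariance matrix of the $y_i$. Then $\bar d_1=s_{11}-2s_{12}+s_{22}-2s_{33}$ and $\bar d_2=s_{22}-s_{33}$ are $\sqrt n$-consistent and almost surely nonzero. The information for $(d_1,\sigma^2,\gamma)$ is

$$\frac18\begin{bmatrix}1&1&2\\1&9&2\\2&2&8\end{bmatrix}.$$

Let $\lambda_{1n}=n^{1/4}$. By Theorem 1, a consistent solution has $P(\hat\theta_2=0)\to1$ and $\sqrt n(\hat d_1-1)\to_dN(0,9)$. By Proposition 1, a $\sqrt n$-consistent local maximizer on $\Theta$ has $P(\hat\theta_2=0)\to0$ and $\sqrt n(\hat d_1-1)\to_dN(0,17)$.

## 6. REMARKS

First, the proofs of 1b and 2b use no stationarity in the first block. They therefore also apply when that block is held at any given $\sqrt n$-consistent value.

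Second, we counted $\sigma^2$ in $\theta_1$ because it is estimated. If $\theta_1$ is to contain only the entries $\phi$ of $D_{11}$, as in the notation of Lin, Pang, and Jiang (2013), premultiply 1c by $(I,-\mathcal I_{\phi\sigma}\mathcal I_{\sigma\sigma}^{-1})$. Since $b(\theta_{10})$ vanishes at $\sigma^2$, the same formula results, with the efficient information $\mathcal I_{\phi\phi}-\mathcal I_{\phi\sigma}\mathcal I_{\sigma\sigma}^{-1}\mathcal I_{\sigma\phi}$.

Third, no bound on the cluster sizes or covariates is imposed beyond Assumption A. The theorems concern the estimators and make no claim about numerical convergence of the algorithms.

## APPENDIX: PROOFS

For a random criterion $\ell$ and a true value $x_0$, define the scaled score $g(u)=n^{-1/2}\nabla\ell(x_0+u/\sqrt n)$ and put $S=g(0)$. All the results follow from the property

$$g(u)=S-\mathcal Iu+o_p(\|u\|)\ \text{ on }\|u\|\le\rho_n,\qquad S\to_dN(0,\mathcal I). \tag{A.1}$$

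Here $o_p(\|u\|)$ denotes a term bounded by $\|u\|$ times an $o_p(1)$ variable that does not depend on $u$. The other order symbols are uniform in the same sense, and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 Linearization of the Scores

**Lemma 1**—Under Assumption A, (A.1) holds for $\ell^R$ with $\mathcal I=\mathcal I(\theta_0)$. If $\hat\theta$ is $\sqrt n$-consistent, then (A.1) holds for $\ell^f$ with $\mathcal I=\mathcal I(\beta_0)$ and infinite radius, and $\bar\beta$ is $\sqrt n$-consistent.

*Proof. Standardization.* The $i$th diagonal block of $B_r$ has squared Frobenius norm $c_i/n$, where $c_i$ does not depend on $n$. Since $n^{-1}\sum_{i\le n}c_i$ converges, $c_n/n\to0$, and hence $\max_{i\le n}c_i/n\to0$. Thus $\delta_n\to0$.

For large $n$, $X$ has rank $p$. The error contrast formula (Harville 1974) states that if $C$ is $N\times(N-p)$ of full rank with $C^TX=0$, then $\ell^R(\theta)$ is the $N\{0,C^TV(\theta)C\}$ log-density at $C^Ty$, plus a constant free of $\theta$. Take $C=V_0^{-1/2}K$, where the columns of $K$ form an orthonormal basis of the null space of $G^T$. Put

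$$z=K^Te\sim N(0,I),\qquad A_r=K^TB_rK,\qquad A=\sum_ru_rA_r,\qquad R=(I+A)^{-1}.$$

Then, up to a constant,

$$\ell^R(\theta_0+u/\sqrt n)=-\tfrac12\log|I+A|-\tfrac12z^TRz.$$

We have $\|A_r\|\le\delta_n$ and $\|A_r\|_F\le\|B_r\|_F=O(1)$. Also, $\operatorname{tr}(A_rA_s)=\operatorname{tr}(KK^TB_rKK^TB_s)$, and $I-KK^T$ is a projection of rank $p$. Replacing each $KK^T$ by $I$ therefore changes this trace by at most $p\delta_n^2$, so $\tfrac12\operatorname{tr}(A_rA_s)\to\mathcal I_{rs}$.

*First stage.* On $\|u\|\le\rho_n$ we have $\|A\|=O(\delta_n\rho_n)\to0$, so eventually $I+A$ is positive definite and $\|R\|\le2$. Since $E\|A_rz\|^2=\|A_r\|_F^2$, we have $\|A_rz\|=O_p(1)$ and $\|Az\|=O_p(\|u\|)$. Identity (1) now gives, in Euclidean norm,

$$Rz=z-Az+o_p(\|u\|). \tag{A.2}$$

The score is given by $2g_r(u)=(Rz)^TA_r(Rz)-\operatorname{tr}(RA_r)$. By (A.2) and (1),

$$\begin{aligned}
(Rz)^TA_r(Rz)&=z^TA_rz-2z^TAA_rz+o_p(\|u\|)+O_p(\delta_n\|u\|^2),\\
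\operatorname{tr}(RA_r)&=\operatorname{tr}A_r-\operatorname{tr}(AA_r)+O(\delta_n\|u\|^2).
\end{aligned}$$

The first line uses $\|A_rz\|=O_p(1)$, and the second uses $|\operatorname{tr}(ARAA_r)|\le\|A\|_F^2\|R\|\|A_r\|$. All the remainders are $o_p(\|u\|)$ because $\delta_n\rho_n\to0$. Moreover,

$$\operatorname{var}(z^TA_sA_rz)\le2\|A_sA_r\|_F^2=O(\delta_n^2),$$

so $z^TAA_rz=\operatorname{tr}(AA_r)+o_p(\|u\|)$. Subtracting the two lines gives

$$g_r(u)=\tfrac12(z^TA_rz-\operatorname{tr}A_r)-\tfrac12\operatorname{tr}(AA_r)+o_p(\|u\|),$$

which is the expansion in (A.1).

For fixed $t\neq0$, let $\mu_j$ be the eigenvalues of $\sum_rt_rA_r$. Then $t^TS=\tfrac12\sum_j\mu_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$. Its variance $\tfrac12\sum_j\mu_j^2$ tends to $t^T\mathcal It$, while $\sum_j\mu_j^4=O(\delta_n^2)\to0$. Lyapunov's theorem gives $S\to_dN(0,\mathcal I)$.

*Second stage.* Put $h=\sqrt n(\hat\theta-\theta_0)=O_p(1)$ and $\hat R=(I+\sum_rh_rB_r)^{-1}$. The scaled score of $\ell^f$ is exactly

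$$g(u)=G^T\hat Re-G^T\hat RGu.$$

Since $\|\hat R-I\|\to_p0$, we have $G^T\hat RG\to_p\mathcal I(\beta_0)$. The derivation of (A.2) applies to $(B_r,e)$ in place of $(A_r,z)$. Being uniform, it can be evaluated at the random point $h$, which gives

$$G^T\hat Re=G^Te-\sum_rh_rG^TB_re+o_p(1).$$

Here $E\|G^TB_re\|^2\le\delta_n^2\|G\|_F^2\to0$ and $G^Te\sim N(0,G^TG)$. This proves (A.1). Finally, $\sqrt n(\bar\beta-\beta_0)=(G^T\hat RG)^{-1}G^T\hat Re=O_p(1)$. ∎

### A.2 The Effect of the Penalty

Let $\ell$ satisfy (A.1) with $\rho_n\to\infty$, possibly infinite, and let $\mathcal I$ have least eigenvalue $c>0$. Consider

$$Q(x)=\ell(x)-\lambda_n\sum_{j\in J}|x_j|/|\bar x_j|,\qquad \bar x_j-x_{j0}=O_p(n^{-1/2}).$$

Split $x=(x_1,x_2)$ so that $x_{20}=0$ and every penalized coordinate of $x_{10}$ is nonzero. Put $a_j=\lambda_n/(\sqrt n|\bar x_j|)$ for $j\in J$, and $a_j=0$ otherwise. For an estimator $\hat x$, write $\hat u=\sqrt n(\hat x-x_0)$. At a coordinate that is nonzero or unpenalized, the equation $\partial Q/\partial x_j=0$ reads

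$$g_j(\hat u)=a_j\operatorname{sgn}(\hat x_j). \tag{A.3}$$

In the next lemma, equations and inequalities imposed on $\hat x$ need only hold with probability tending to one.

**Lemma 2**—In this setting:

- **(a)** If $\lambda_n/\sqrt n\to0$, then $Q$ has a $\sqrt n$-consistent local maximizer on any closed set $F$ containing $x_0$.
- **(b)** Suppose that $\lambda_n\to\infty$, $\hat u_1=O_p(1)$, and $\|\hat u\|\le\rho_n$. If each coordinate of $\hat x_2$ is zero or satisfies (A.3), then the penalized coordinates of $\hat x_2$ vanish with probability tending to one.
- **(c)** Suppose that $\hat u_1=O_p(1)$, $\hat x_2=0$, and (A.3) holds throughout block 1. Then $\mathcal I_{11}\hat u_1+m\to_dN(0,\mathcal I_{11})$, where $m_j=a_j\operatorname{sgn}(x_{j0})$.

*Proof.* (a) Shrinking $\rho_n$ if necessary, take it finite. Let $\hat x$ maximize the upper semicontinuous function $Q$ on the compact set $F\cap\{\sqrt n\|x-x_0\|\le\rho_n\}$. Relative to $x_0$, only block 1 can lower the penalty, and there $a_j\to_p0$. Integrating (A.1) along the segment from $0$ to $\hat u$ therefore gives

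$$0\le Q(\hat x)-Q(x_0)\le\{\|S\|+o_p(1)\}\|\hat u\|-\{c/2-o_p(1)\}\|\hat u\|^2.$$

Hence $\hat u=O_p(1)$. With probability tending to one, $\|\hat u\|<\rho_n$, and then $\hat x$ is a local maximizer on $F$.

(b) In block 2, $\hat u_j=\sqrt n\hat x_j$, so the hypothesis gives $\hat u_jg_j(\hat u)\ge0$. Summing over the block and using (A.1),

$$0\le\hat u_2^Tg_2(\hat u)\le O_p(1)\|\hat u_2\|-\{c-o_p(1)\}\|\hat u_2\|^2.$$

Hence $\hat u=O_p(1)$ and $g(\hat u)=O_p(1)$. A nonzero penalized coordinate in block 2 requires $|g_j(\hat u)|=a_j$. This has probability tending to zero, because $\sqrt n|\bar x_j|=O_p(1)$ implies $a_j\to_p\infty$.

(c) By consistency, the penalized coordinates of block 1 have their true signs with probability tending to one. Then (A.1) and (A.3) give $\mathcal I_{11}\hat u_1+m=S_1+o_p(1)$. ∎

### A.3 Proofs of the Theorems

By Lemma 1, Lemma 2 applies to both $Q^R$ and $Q^f$.

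*Proof of Theorem 1.* For large $n$, $\mathcal N_n\subset\Theta$. Lemma 2(a), with $F$ the whole space or the set where $D$ is positive semidefinite, gives the two local maximizers in 1a.

To obtain a solution, consider the sets $T$ with $\{1,\dots,q_1\}\subseteq T\subseteq\{1,\dots,q\}$. For each, Lemma 2(a) gives a $\sqrt n$-consistent local maximizer $\hat\theta^{(T)}$ on the subspace where the rows and columns of $D$ outside $T$ vanish. With probability tending to one, the first $q_1$ variances are nonzero in all of these finitely many estimators. Start with $T=\{1,\dots,q\}$, and replace $T$ by $\{j:\hat d_j^{(T)}\ne0\}$ until it stops shrinking. The final estimator satisfies (S1) and (S2). It is $\sqrt n$-consistent because it is chosen from finitely many such estimators.

At a solution, or at a local maximizer on $\Theta$, every nonzero coordinate satisfies (A.3). Lemma 2(b) gives $P(\hat d_2=0)\to1$. For a solution, $\hat d_2=0$ implies $\hat\gamma_2=0$ by (S1). This proves 1b.

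By consistency and (S2), equation (A.3) holds throughout block 1. Lemma 2(c), with $m=\lambda_{1n}b(\theta_{10})/\sqrt n$, is then 1c. ∎

*Proof of Theorem 2.* The only local maximizer of $Q^f$ is $\hat\beta$, and its nonzero coordinates satisfy (A.3). When $\hat\beta_1$ is consistent, these include all of block 1 with probability tending to one. Parts (a), (b), and (c) of Lemma 2 give 2a, 2b, and 2c in turn. ∎

### A.4 Proof of Proposition 1

This subsection is not needed for the theorems. Part (a) uses the curvature of the positive semidefinite cone, as do Yoshida and Yoshida (2022, Example 2.6 and sec. 4.4).

(a) Fix $l>q_1$, let $r$ index the entry $D_{1l}$, and let $E_n=\{\hat\theta_2=0,\ \bar d_l\ne0\}$. We may discard the event that the block $\hat D_{11}$ is not positive definite, whose probability tends to zero. On $E_n$, the block $\theta_1$ can then move freely in either space, so (A.3) gives $g_1(\hat u)=o_p(1)$.

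Next, perturb $\hat D$ by setting $D_{1l}=D_{l1}=t$ and $d_l=\kappa t^2$, where $\kappa$ is the first diagonal entry of $\hat D_{11}^{-1}$. The Schur complement of $\hat D_{11}$ is zero, so $D$ remains positive semidefinite. For fixed data, the penalty changes by $O(t^2)$, while $\ell^R$ changes by $t\sqrt n\,g_r(\hat u)+O(t^2)$. Since $t$ can have either sign, local maximality forces $g_r(\hat u)=0$.

Eliminating $\hat u_1$ from these two equations by (A.1) shows that, on $E_n$,

$$S_r-\mathcal I_{r1}\mathcal I_{11}^{-1}S_1=o_p(1).$$

The left side has a normal limit with variance $\mathcal I_{rr}-\mathcal I_{r1}\mathcal I_{11}^{-1}\mathcal I_{1r}>0$. Hence $P(E_n)\to0$. Summing over $l$ proves (a).

(b) Theorem 1b gives $P(\hat d_2=0)\to1$. Apply Lemma 2(c) with $x_1=(\theta_1,\gamma_2)$ and $x_2=d_2$, which is allowed because $\gamma_2$ is unpenalized. Since $m\to_p0$, the limiting covariance of $\sqrt n(\hat x_1-x_{10})$ is the inverse of the information for $(\theta_1,\gamma_2)$. Its $\theta_1$ block is the stated matrix. ∎
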